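# Combinatorial bandit prediction without projections or boosting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nagaura, Hatano and Takimoto showed that a relaxation-based $\alpha$-approximation algorithm yields a bandit algorithm with $(\alpha+\epsilon)$-regret $O((\alpha+\epsilon)\beta nDT^{2/3})$ and running time per trial independent of $T$. We give a short proof of this theorem from first principles. It tracks two squared Euclidean norms and needs no optimization subroutine besides the approximation algorithm.

## 1. Introduction

Repeatedly choosing a route, a schedule or a cover under unknown costs can be modeled as a game over a finite decision set $C\subset\mathbb{R}^n_+$. Trial $t=1,\dots,T$ proceeds as follows.

1. The player picks $\boldsymbol c_t\in C$, possibly at random.
2. The adversary, who never sees the player's random choices, picks $\boldsymbol s_t\in\mathbb{R}^n_+$.
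3. The player pays $l_t=\boldsymbol c_t^\top\boldsymbol s_t$ and observes only this number.

Since even offline optimization over $C$ may be hard, performance is measured by

$$\alpha\text{-regret}=\mathbb{E}\Big[\sum_{t=1}^T l_t\Big]-\alpha\min_{\boldsymbol c\in C}\sum_{t=1}^T\boldsymbol c^\top\boldsymbol s_t .$$

Kakade et al. [11], Garber [6] and Hazan et al. [10] turn an offline $\alpha$-approximation algorithm into a player with $\alpha$-regret $O(T^{2/3})$. The cost of one update in these conversions grows with $T$. Nagaura et al. [13, Theorem 4.1] remove this dependence for relaxation-based algorithms, at the price of replacing $\alpha$ by $\alpha+\epsilon$. They run mirror descent, project each iterate onto the relaxation, and round it by the boosting algorithm MBB of Fujita et al. [5]. Their proof therefore rests on the analysis of MBB and on a solver for the projection.

In this paper, we remove both subroutines by *allowing the rounding to fail*. The iterate is unconstrained. When it cannot be rounded, the player gives up the trial and takes one perceptron step. This step lowers the potential of the regret analysis by enough to pay for the lost trial, so feasibility never has to be restored. The rounding itself is an additive update whose steps are orthogonal to the current vector, and Pythagoras' theorem bounds its length.

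We obtain the regret bound of [13] with the same learning and exploration rates, and the player still does not need to know $\alpha$. The proof invokes no outside result. If $\alpha$ is known, it applies to every approximation algorithm, with no relaxation at all. The appendix shows that the same calculation covers the original algorithm of [13]. Table 1 compares the proofs.

**Table 1** What the proofs of a $T^{2/3}$ bound rely on, besides a gradient step and exploration.

| | keeping the iterate playable | producing a decision |
|---|---|---|
| Kakade et al. [11] | iterative approximate projection | the same iteration |
| Garber [6] | loop of separation steps | ellipsoid method, quadratic program |
| Hazan et al. [10] | loop of Bregman projections | center-of-gravity cuts, convex program |
| Nagaura et al. [13] | projection onto a polytope | boosting with entropy minimization [5] |
| this paper | not needed (one step per failure) | one additive update rule |

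### Other related work

Metarounding is due to Carr and Vempala [3], who used the ellipsoid method. Mitsuboshi et al. [12] improved MBB through Fenchel duality and a Frank–Wolfe analysis. Elbassioni et al. [4] treated packing problems by multiplicative weights. All of these start from a point of the relaxation, so substituting one for MBB leaves the projection in place.

Our ingredients have the following sources.

- Exploration by a barycentric spanner comes from [1, 11], and the distance potential from Novikoff [14] and Zinkevich [16].
- The alternative between rounding and separating appears in [6]. Garber and Kretzu [7] repeat perceptron steps with a margin until the iterate is feasible. These two works are the closest to our method.
- Our rounding update is regret matching$^+$ [2, 9, 15], with steps scaled by the size of the oracle's answer as in [4, 8].

Our contribution is to charge failed roundings to the regret and to combine these tools into one short argument.

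## 2. Preliminaries

### 2.1 Notations

We write $x(j)$ for the $j$th entry of $\boldsymbol x$, $\|\cdot\|$ for the Euclidean norm, $\boldsymbol e_j$ for the $j$th unit vector, $\boldsymbol 1$ for the all-ones vector, and $[n]=\{1,\dots,n\}$. Inequalities, quotients $\boldsymbol c/\boldsymbol x$ and positive parts $(\boldsymbol x)_+$ are taken entrywise.

As in [13], every loss $\boldsymbol c^\top\boldsymbol s_t$ with $\boldsymbol c\in C$ is at most $D$. Since the adversary does not see the random choices, we regard $\boldsymbol s_1,\dots,\boldsymbol s_T$ as fixed. We take $\alpha\ge1$ and, without loss of generality, $0<\epsilon\le1$. An arithmetic operation or a call to the approximation algorithm takes unit time.

### 2.2 Definitions

**Definition 2.1** (Barycentric spanner). *Linearly independent decisions $\boldsymbol q_1,\dots,\boldsymbol q_n\in C$, forming the columns of a matrix $Q$, are a $\beta$-barycentric spanner if every $\boldsymbol c\in C$ equals $Q\boldsymbol u$ for some $\boldsymbol u\in[-\beta,\beta]^n$.*

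As in [13], a spanner is available before the game starts. Taking $\boldsymbol c=\boldsymbol q_1$ shows that $\beta\ge1$.

**Definition 2.2** (Oracle). *On input $\boldsymbol w\in\mathbb{R}^n_+$, the oracle returns $\boldsymbol c\in C$ and a number $L$ such that*

$$L\le\min_{\boldsymbol c'\in C}\boldsymbol w^\top\boldsymbol c'\qquad\text{and}\qquad\boldsymbol w^\top\boldsymbol c\le\alpha L .$$

A relaxation-based $\alpha$-approximation algorithm is such an oracle: $L$ is the optimal value of the relaxed problem, which it solves first. Any $\alpha$-approximation algorithm with known $\alpha$ is also one, with $L=\boldsymbol w^\top\boldsymbol c/\alpha$.

**Definition 2.3** (Rounding and cut). *A rounding of $\boldsymbol x\in\mathbb{R}^n$ is a distribution on $C$ with $\mathbb{E}[\boldsymbol c]\le(\alpha+\epsilon)\boldsymbol x$. A cut for $\boldsymbol x$ is a nonzero $\boldsymbol w\in\mathbb{R}^n_+$ with $\boldsymbol w^\top\boldsymbol x\le\boldsymbol w^\top\boldsymbol c$ for all $\boldsymbol c\in C$.*

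## 3. Algorithm

The player keeps a vector $\boldsymbol y_t\in\mathbb{R}^n$ of spanner coefficients. In each trial it adds a margin $\mu$ to every coefficient and tries to round the resulting point. If it gets a cut, it corrects $\boldsymbol y_t$. Otherwise it explores or exploits.

**Algorithm 1** The player

1. Take parameters $\eta>0$, $\gamma\in(0,1]$ and $\mu\ge0$. Set $\boldsymbol y_1=\boldsymbol 0$.
2. For $t=1,\dots,T$, run Algorithm 2 on $\boldsymbol x_t=Q(\boldsymbol y_t+\mu\boldsymbol 1)$.
   - (a) If it returns a cut $\boldsymbol w$, play $\boldsymbol q_1$ and set $\boldsymbol y_{t+1}=\boldsymbol y_t+\mu\boldsymbol p$, where $\boldsymbol p=Q^\top\boldsymbol w/(\boldsymbol 1^\top Q^\top\boldsymbol w)$.
   - (b) If it returns a rounding, do one of the following.
     - With probability $\gamma$, draw $i\in[n]$ uniformly, play $\boldsymbol q_i$, and set $\boldsymbol y_{t+1}=\boldsymbol y_t-\frac{\eta n}{\gamma}l_t\boldsymbol e_i$.
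     - Otherwise, play a sample from the rounding and set $\boldsymbol y_{t+1}=\boldsymbol y_t$.

Since $Q$ is nonnegative and invertible, $\boldsymbol p$ is a well-defined probability vector.

In the rounding procedure, the vector $\boldsymbol r$ records which coordinates the stored decisions overuse relative to $\boldsymbol x$. The next oracle call puts a price on those coordinates.

**Algorithm 2** Round or cut, on input $\boldsymbol x\in\mathbb{R}^n$

1. If $x(j)\le0$ for some $j$, return the cut $\boldsymbol e_j$. Otherwise set $\boldsymbol r=\boldsymbol 1$ and $\Lambda=0$.
2. While $\|\boldsymbol r\|>\epsilon\Lambda$:
   - (a) Call the oracle on $\boldsymbol w=\boldsymbol r/\boldsymbol x$ to get $(\boldsymbol c,L)$. If $\boldsymbol w^\top\boldsymbol x\le L$, return the cut $\boldsymbol w$.
   - (b) Let $\boldsymbol v=\boldsymbol c/\boldsymbol x$, $\ \rho=\boldsymbol w^\top\boldsymbol c/\boldsymbol w^\top\boldsymbol x$ and $\lambda=1/(1+\boldsymbol 1^\top\boldsymbol v)$.
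   - (c) Store $\boldsymbol c$ with weight $\lambda$. Set $\Lambda\leftarrow\Lambda+\lambda$ and $\boldsymbol r\leftarrow(\boldsymbol r+\lambda(\boldsymbol v-\rho\boldsymbol 1))_+$.
3. Return the stored decisions, with their weights divided by $\Lambda$ as probabilities.

**Lemma 3.1.** *For every $\boldsymbol x\in\mathbb{R}^n$, Algorithm 2 returns a rounding of $\boldsymbol x$ or a cut for $\boldsymbol x$ after $O(\alpha^2n^3/\epsilon^2)$ oracle calls.*

*Proof.* A vector returned in line 1 is a cut because $C\subset\mathbb{R}^n_+$. Inside the loop, $\boldsymbol r$ is nonnegative and nonzero, so a vector returned in line 2(a) is a cut by Definition 2.2.

In line 2(b) we have $\boldsymbol w^\top\boldsymbol c\le\alpha L<\alpha\boldsymbol w^\top\boldsymbol x$, so $\rho\le\alpha$. Moreover, $\rho=\boldsymbol r^\top\boldsymbol v/\boldsymbol r^\top\boldsymbol 1$ is the $\boldsymbol r$-weighted mean of the entries of $\boldsymbol v\ge\boldsymbol 0$. Hence the step $\lambda(\boldsymbol v-\rho\boldsymbol 1)$ is orthogonal to $\boldsymbol r$ and has entries in $[-1,1]$. Taking the positive part neither increases the norm nor decreases an entry. So after $k$ complete iterations, with $\boldsymbol z$ the sum of the $k$ vectors $\lambda\boldsymbol v$,

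$$\|\boldsymbol r\|^2\le n(k+1)\qquad\text{and}\qquad\boldsymbol z\le\alpha\Lambda\boldsymbol 1+\boldsymbol r. \tag{1}$$

If the loop now ends, then $\boldsymbol r\le\epsilon\Lambda\boldsymbol 1$. Thus $\mathbb{E}[\boldsymbol c]/\boldsymbol x=\boldsymbol z/\Lambda\le(\alpha+\epsilon)\boldsymbol 1$, and the output is a rounding.

If the loop continues, then $\Lambda<\|\boldsymbol r\|/\epsilon$. Summing $\lambda(1+\boldsymbol 1^\top\boldsymbol v)=1$ over the iterations and using (1), we get

$$k=\Lambda+\boldsymbol 1^\top\boldsymbol z\le(1+\alpha n)\Lambda+n\|\boldsymbol r\|\le\frac{3\alpha n}{\epsilon}\sqrt{n(k+1)} .$$

This forces $k\le18\alpha^2n^3/\epsilon^2$. □

## 4. Main Results

**Theorem 4.1.** *Let $\eta=\beta D^{-1}T^{-2/3}$, $\gamma=\min\{1,nT^{-1/3}\}$ and $\mu=\sqrt{2\eta D}$. Then Algorithm 1 takes $O(\alpha^2n^4/\epsilon^2)$ time in every trial and satisfies*

$$(\alpha+\epsilon)\text{-regret}\le4(\alpha+\epsilon)\beta nDT^{2/3}.$$

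*Proof.* An iteration of Algorithm 2 takes $O(n)$ time and the two products with $Q$ take $O(n^2)$, so the time bound follows from Lemma 3.1. If $T<n^3$, the regret is at most $DT\le nDT^{2/3}$. We may therefore assume $\gamma=nT^{-1/3}$.

Fix $\boldsymbol c^*=Q\boldsymbol u\in C$ with $\boldsymbol u\in[-\beta,\beta]^n$. Let $\Phi_t=\|\boldsymbol y_t-\boldsymbol u\|^2/(2\eta)$, and let $\mathbb{E}_t$ denote expectation given the history up to the output of Algorithm 2 in trial $t$. We claim that

$$\frac{\mathbb{E}_t[l_t]}{\alpha+\epsilon}-\boldsymbol c^{*\top}\boldsymbol s_t\le\mathbb{E}_t[\Phi_t-\Phi_{t+1}]+\gamma D+\mu nD+\frac{\eta n^2D^2}{2\gamma}. \tag{2}$$

*Case (a): a cut.* Dividing $\boldsymbol w^\top Q(\boldsymbol y_t+\mu\boldsymbol 1)\le\boldsymbol w^\top Q\boldsymbol u$ by $\boldsymbol 1^\top Q^\top\boldsymbol w$ gives $\boldsymbol p^\top(\boldsymbol u-\boldsymbol y_t)\ge\mu$. Since $\|\boldsymbol p\|\le1$,

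$$\Phi_t-\Phi_{t+1}=\frac{2\mu\,\boldsymbol p^\top(\boldsymbol u-\boldsymbol y_t)-\mu^2\|\boldsymbol p\|^2}{2\eta}\ge\frac{\mu^2}{2\eta}=D .$$

The left side of (2) is at most $D$, so (2) holds.

*Case (b): a rounding.* Let $\boldsymbol g=Q^\top\boldsymbol s_t\in[0,D]^n$, so that $g(i)$ is the loss of $\boldsymbol q_i$. Exploration contributes at most $\gamma D$ to $\mathbb{E}_t[l_t]$, and the rounding at most $(\alpha+\epsilon)\boldsymbol x_t^\top\boldsymbol s_t$. Hence the left side of (2) is at most

$$\gamma D+(\boldsymbol x_t-\boldsymbol c^*)^\top\boldsymbol s_t\le\gamma D+\mu nD+\boldsymbol g^\top(\boldsymbol y_t-\boldsymbol u).$$

For each $i$, the step $-\frac{\eta n}{\gamma}g(i)\boldsymbol e_i$ is taken with probability $\gamma/n$. Expanding the square gives

$$\mathbb{E}_t[\Phi_t-\Phi_{t+1}]=\boldsymbol g^\top(\boldsymbol y_t-\boldsymbol u)-\frac{\eta n}{2\gamma}\|\boldsymbol g\|^2 .$$

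Since $\|\boldsymbol g\|^2\le nD^2$, (2) holds again.

Now take expectations in (2) and sum over $t$. As $\Phi_1\le n\beta^2/(2\eta)$ and $\Phi_{T+1}\ge0$,

$$\frac{(\alpha+\epsilon)\text{-regret}}{\alpha+\epsilon}\le\frac{n\beta^2}{2\eta}+T\Big(\gamma D+\mu nD+\frac{\eta n^2D^2}{2\gamma}\Big)=\big(\beta+1+\sqrt{2\beta}\big)\,nDT^{2/3}.$$

The factor in parentheses is at most $4\beta$ because $\beta\ge1$. □

The running time is $poly(n,1/\epsilon)$ when $\alpha$ is a constant or is polynomial in $n$. The factor $\alpha^2$ is not a new cost. The known iteration bounds for MBB and its successor contain a factor $W^2$ instead, where $W$ is the largest entry of a decision divided by the smallest nonzero entry of $\boldsymbol x$ (see [12]). Since $\rho\le W$, the count in Lemma 3.1 also holds with $\max\{1,W\}$ in place of $\alpha$.

## 5. Concluding Remarks

We have proved the theorem of Nagaura et al., including the rounding, from the invariant (1) and the one-trial inequality (2). The relaxation serves only to supply the lower bound $L$, which frees the player from knowing $\alpha$. We have not tried to optimize the power of $n$ in Lemma 3.1. The question in [13] of whether $O(\sqrt T)$ regret is attainable lies beyond this argument, since exploration and the margin each cost order $T^{2/3}$.

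## Appendix

The theorem in [13] is worded for a particular algorithm. We check that Case (b) alone covers that algorithm. Theorem 4.1 does not depend on this appendix.

Let $\mathcal P\supset C$ be the relaxation, and let $K=Q^{-1}\mathcal P\cap[-\beta,\beta]^n$. The algorithm of [13] starts from a point $\boldsymbol y_1$, which its analysis takes in $K$. In each trial it performs line 2(b) of Algorithm 1, using the rounding of $Q\boldsymbol y_t$ supplied by MBB, and then replaces $\boldsymbol y_{t+1}$ by the nearest point of $K$. (Its regularizer $\|\cdot\|^2$ makes its learning rate twice our $\eta$.) The time per trial is that of the two subroutines it prescribes, namely at most one call to MBB and one projection onto a polytope with $poly(n)$ constraints.

**Proposition 1.** *With $\eta$ and $\gamma$ as in Theorem 4.1, this algorithm also has $(\alpha+\epsilon)$-regret at most $4(\alpha+\epsilon)\beta nDT^{2/3}$.*

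*Proof.* As before, assume $T\ge n^3$. Every trial falls under Case (b) with $\mu=0$. Since $K$ is convex and contains $\boldsymbol u$, the projection cannot increase $\Phi_{t+1}$, so (2) holds. Summing with $\Phi_1\le2n\beta^2/\eta$ bounds the regret by $(\alpha+\epsilon)(2\beta+1+\beta/2)\,nDT^{2/3}$, and $2\beta+1+\beta/2\le4\beta$. □
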